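# Existence of the central space in functional sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension reduction aims at the central space, the smallest space of linear indices that carries all the information a predictor has about a response. For Euclidean predictors it exists under a mild support condition, while for functional predictors its existence is usually assumed. In this article we give a necessary and sufficient condition for models with finitely many indices. Under the analogue of the Euclidean support condition, there is a dichotomy governed by a single constant $\kappa$ that depends only on the predictor. If $\kappa>0$, every such model has a central space, and every nearly sufficient subspace nearly contains it. If $\kappa=0$, no response has a central space unless it is independent of the predictor. When the standardized Karhunen–Loève scores are i.i.d., $\kappa$ is the reciprocal of their Fisher information. For models with infinitely many indices, we prove existence for a class of log-concave predictors, and show that it can fail for smooth i.i.d. scores because of a phase transition.

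*AMS subject classification:* 62B05, 62R10, 60G30

*Keywords:* Central space; Fisher information; Functional data; Karhunen–Loève expansion; Phase transition

## 1. Introduction

Regression on a random curve is difficult without structural assumptions, since fully nonparametric estimators converge very slowly. Sufficient dimension reduction assumes only that the response $Y$ depends on the curve $X\in L_2[0,1]$ through a few linear indices,

$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$

where $g$ is unknown and $\epsilon$ is independent of $X$. The span of the $\beta_k$ is called a dimension reduction subspace (drs). A drs is never unique, and the target of inference is the central space, a drs contained in all the others. For a Euclidean predictor, Cook [4,5] showed that the central space exists if the predictor has a density that is positive exactly on a convex set. Yin et al. [22] weakened this condition.

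Many methods are now available for functional predictors. Ferré and Yao [6] adapted sliced inverse regression, and Hsing and Ren [9] formulated it in the closed linear span of the process. Lian and Li [15] introduced functional sliced average variance estimation. More recent contributions include weak conditional moments [14], distance covariance [21] and minimax rates [3].

Much less is known about the target itself. Lian and Li [15] pointed out that no conditions were known for the existence of a functional central space, and for that reason they avoided the concept. Later work assumes existence or refers to the Euclidean theorem [3,21]. Nonlinear dimension reduction has a smallest sufficient $\sigma$-field [12,13], but that $\sigma$-field need not be generated by linear indices. As far as we know, the question raised in [15] has remained open.

This article makes four contributions. First, the literal analogue of the Euclidean definition, based on closed subspaces of $L_2[0,1]$, is shown to give $\{0\}$ in every regression, so that one has to work in the index space of [9]. Second, and this is the main result, we give a necessary and sufficient condition for existence in that space under model (1) and a support condition. The answer does not depend on the link, the directions or their number. Third, we evaluate the condition. For i.i.d. scores it says exactly that the Fisher information is finite, so the direct extension of Cook's theorem is false, already for uniform scores. Fourth, we treat responses that depend on infinitely many indices, where a second obstruction appears.

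## 2. Dimension reduction subspaces

Let $Y$ be real-valued, and suppose $EX=0$ and $E\|X\|^2<\infty$. We assume that the covariance operator $\Gamma$ is injective, with eigenvalues $\lambda_j>0$ and eigenfunctions $\phi_j$. Write the Karhunen–Loève expansion as

$$X=\sum_{j=1}^\infty\sqrt{\lambda_j}\,Z_j\phi_j .$$

The standardized scores form a random element $Z=(Z_1,Z_2,\ldots)$ of $\mathbb R^\infty$, whose law we call $\mu$. For $a\in\ell_2$, the index $Z(a)=\sum_ja_jZ_j$ converges in mean square and has variance $\|a\|^2$. In particular,

$$\langle\beta,X\rangle=Z(J\beta),\qquad J\beta=\big(\sqrt{\lambda_j}\langle\beta,\phi_j\rangle\big)_{j\ge1}.$$

Throughout, $P_S$ is the orthogonal projection onto $S$, the $e_j$ are the unit vectors of $\ell_2$, and all $\sigma$-fields include the null sets.

**Proposition 1.** *For every response $Y$, the intersection of all closed subspaces $M\subset L_2[0,1]$ such that $Y\perp\!\!\!\perp X\mid P_MX$ is $\{0\}$.*

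The reason is that different closed subspaces of $L_2[0,1]$ can yield the same indices. A Brownian path, for instance, is determined by its projection orthogonal to the constants, because $X(0)=0$. This ambiguity disappears if, as in [9], subspaces are closed in the mean square norm of the indices. That is, we replace $M$ by the closure of $JM$ in $\ell_2$, which does not enlarge $JM$ when $M$ is finite-dimensional.

From now on a subspace means a closed subspace $S$ of $\ell_2$, and $\mathcal F_S=\sigma(Z(a):a\in S)$. We call $S$ a *drs* if $Y\perp\!\!\!\perp X\mid\mathcal F_S$. A drs contained in every drs is the *central space*. Under (1), a central space lies in the span of $J\beta_1,\ldots,J\beta_K$, so it is represented by ordinary functions in $L_2[0,1]$.

We also need to measure how far a subspace is from being sufficient. Fix Borel functions $f_1,f_2,\ldots$ with $\sup_y\sum_if_i(y)^2<\infty$, whose integrals determine a probability law on $\mathbb R$. One choice is $f_i(y)=2^{-i}1\{y\le r_i\}$, where the $r_i$ list the rationals. Define

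$$L(S)=\sum_iE\big(E[f_i(Y)|X]-E[f_i(Y)|\mathcal F_S]\big)^2 .$$

This loss decreases as $S$ grows, and vanishes exactly when $S$ is a drs. Kernel dimension reduction [7] is based on a population criterion of this form.

## 3. Central space for finitely many indices

A support condition is needed even in the Euclidean case. We use the following one, where $Z^{(m)}=(Z_j)_{j>m}$.

**(A)** There are open intervals $\Delta_1,\Delta_2,\ldots$, possibly unbounded, such that for every $m$ the conditional law of $(Z_1,\ldots,Z_m)$ given $Z^{(m)}$ is almost surely equivalent to Lebesgue measure on $\Delta^m=\Delta_1\times\cdots\times\Delta_m$.

One conclusion below uses a slightly stronger version.

**(A+)** Condition (A) holds, and almost surely the conditional density is bounded away from zero on each compact subset of $\Delta^m$.

Neither condition requires independence, smoothness or any uniformity in $m$. Define

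$$\kappa=\inf_{\|h\|=1}E\,\mathrm{Var}\big(Z(h)\,\big|\,\mathcal F_{h^\perp}\big).\tag{2}$$

Thus $\kappa\in[0,1]$ is the smallest error with which a standardized index can be predicted, nonlinearly, from the indices uncorrelated with it. For a Gaussian process $\kappa=1$.

**Theorem 1.** *Assume* (A).

(a) *Suppose $\kappa>0$. Then every response that has a finite-dimensional drs has a central space $T$. For any sequence of subspaces $S_n$,*

$$L(S_n)\to0\quad\text{implies}\quad\|(I-P_{S_n})P_T\|\to0.\tag{3}$$

*Under* (A+) *there is a constant $c>0$, depending on the law of $(X,Y)$ and on the $f_i$, such that*

$$L(S)\ge c\,\|(I-P_S)P_T\|^2\quad\text{for every subspace }S.\tag{4}$$

(b) *Suppose $\kappa=0$. Then for every finite-dimensional $T$ and every $\varepsilon>0$ there is a subspace $S$ of finite codimension with*

$$\|P_SP_T\|\le\varepsilon\quad\text{and}\quad\mathcal F_S=\sigma(X).\tag{5}$$

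*Consequently, for every response the intersection of all drs's is $\{0\}$, and there is no central space unless $Y$ is independent of $X$. Moreover, for every response and every finite-dimensional $T$, there are finite-dimensional subspaces $S_n$, spanned by finitely supported sequences, with $L(S_n)\to0$ and $\|P_{S_n}P_T\|\to0$.*

**Remark 1.** Under (A), existence is therefore a property of the predictor alone. If one response that is not independent of $X$ has a central space, then so does every model of the form (1). The proof uses only that the $Z_j$ form an orthonormal basis of the space of indices. Hence (A) may be checked for the orthonormalized coefficients of $X$ in any basis of $L_2[0,1]$.

**Remark 2.** Part (a) makes no assumption on the link or on the dimension of the competing subspaces. By (4), any estimator with $L(\widehat S_n)=O_p(r_n)$ satisfies $\|(I-P_{\widehat S_n})P_T\|=O_p(r_n^{1/2})$, even if its dimension diverges.

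**Remark 3.** One could allow only finite-dimensional drs's to compete. Existence is then a Euclidean question, since any two of them lie in a common finite-dimensional space. The last statement in (b) shows that the difficulty persists. The number $\|P_SP_T\|$ is the largest canonical correlation between the indices of $S$ and those of $T$. So when $\kappa=0$, finitely many linear combinations of principal components can retain almost all the information about $Y$ while being almost uncorrelated with every index in (1).

We now evaluate $\kappa$. For a law $\nu$ on $\mathbb R$, let $\mathcal I(\nu)=\int(p')^2/p$ if $\nu$ has an absolutely continuous density $p$, and let $\mathcal I(\nu)=\infty$ otherwise.

**Theorem 2.** *If the $Z_j$ are i.i.d. with law $\nu$, then $\kappa=1/\mathcal I(\nu)$. If $\mathcal I(\nu)=\infty$, the conclusions of Theorem 1*(b) *hold even without* (A). *In particular, suppose that $\nu$ is equivalent to Lebesgue measure on an interval, that* (1) *holds, and that $Y$ is not independent of $X$. Then the central space exists if and only if $\mathcal I(\nu)<\infty$.*

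For dependent scores the following criterion is convenient.

**Proposition 2.** *If the laws of $X+u$ and $X$ are equivalent for every $u$ in the range of $\Gamma^{1/2}$, then* (A) *holds and $\kappa>0$.*

**Remark 4.** The two inequalities behind $\kappa=1/\mathcal I(\nu)$ are versions of the Cramér–Rao bound and of the asymptotic efficiency of the Pitman estimator studied by Port and Stone [16]. The closest precursor of the dichotomy is the theorem of Shepp [20]: an i.i.d. sequence is equivalent to all its $\ell_2$ translates exactly when it has an a.e. positive density with finite Fisher information. Conclusion (5) requires more than singularity of one translate, since the position along an entire line must be recovered from one observation. Conversely, equivalence of translates is not necessary for $\kappa>0$, as bounded scores with finite Fisher information show.

## 4. Central space for general responses

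We next drop the assumption that a finite-dimensional drs exists. The following condition allows dependent scores.

**(B)** The law $\mu$ is equivalent to a centered law $\mu_0$ on $\mathbb R^\infty$ under which, for every $m$, the first $m$ coordinates have a density $e^{-U_m}$ with $U_m\in C^2(\mathbb R^m)$ and $c_1I\preceq\nabla^2U_m\preceq c_2I$. The constants $0<c_1\le c_2<\infty$ do not depend on $m$.

**Theorem 3.** *Under* (B), *every family of subspaces satisfies*

$$\bigcap_\alpha\mathcal F_{S_\alpha}=\mathcal F_{\bigcap_\alpha S_\alpha}.\tag{6}$$

*Consequently every response has a central space.*

For Gaussian predictors, (6) is a standard consequence of the Wiener chaos decomposition [11]. In view of Theorem 2, one might expect finite Fisher information to be enough for i.i.d. scores. It is not. For a standard normal $G$ independent of $Z_1$, put

$$\mathrm{mmse}(\tau)=E\,\mathrm{Var}(Z_1\mid Z_1+\sqrt\tau\,G),\qquad\tau>0.$$

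**Theorem 4.** *Suppose the $Z_j$ are i.i.d. with a density. If $\mathrm{mmse}(\tau)/\tau$ fails to be nonincreasing on $(0,\infty)$, then some binary response has no central space. This is the case for*

$$\nu_\alpha=\tfrac12N(-\alpha,1-\alpha^2)+\tfrac12N(\alpha,1-\alpha^2)$$

*whenever $\alpha<1$ is sufficiently close to $1$.*

**Remark 5.** Scores with law $\nu_\alpha$ satisfy (A+) and have finite Fisher information, so every model (1) has a central space. The failure in Theorem 4 is of a different kind from that in Theorem 1(b). We place the scores on a tree, and show that information from arbitrarily distant vertices can reach the root. This is a conditional phase transition of the type found in filtering by Rebeschini and van Handel [19]. The scalar recursion that drives it is familiar as state evolution in compressed sensing [1].

## 5. Examples

*Independent scores.* Theorem 2 gives $\kappa=1/2$ for Laplace scores, $\kappa=9/\pi^2$ for logistic scores, and $\kappa=\max(0,1-2/a)$ for standardized gamma scores with shape $a$. For gamma scores, a nontrivial model (1) thus has a central space exactly when $a>2$. For uniform scores, a common simulation design [8], it never has one.

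*Diffusions.* Let $X$ be the centered version of a solution of $d\widetilde X=b(t,\widetilde X)\,dt+dW$ with $\widetilde X(0)=0$, where $b$ is bounded and $W$ is Brownian motion. By the Girsanov and Cameron–Martin theorems, the law of $X$ is equivalent to Wiener measure. Boundedness of $b$ gives $\mathrm{Var}\langle\beta,X\rangle\le C\,\mathrm{Var}\langle\beta,W\rangle$. A reverse bound also holds, because equivalent laws define the same convergence in probability, and for Gaussian variables this implies convergence in mean square. Under Wiener measure, $Z$ is therefore centered Gaussian with covariance between two positive multiples of $I$. Hence (B) holds and every response has a central space.

*Elliptical processes.* Let $X=RX_0$, where $X_0$ is Gaussian and $R>0$ is independent of $X_0$. The Cameron–Martin theorem, applied given $R$, verifies the hypothesis of Proposition 2. So every model (1) has a central space. However, $R$ is a function of $\limsup_n n^{-1}\sum_{j\le n}Z_j^2$, which is invariant under $\ell_2$ shifts. By Lemma 1 below, every hyperplane is a drs for $Y=R$. Within this class, all responses have a central space if and only if $X$ is Gaussian.

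*Lévy processes.* Let $X$ be a centered square-integrable Lévy process, so that $\Gamma$ is a multiple of the Brownian covariance. If the Brownian component is nonzero, we condition on the jumps and apply Proposition 2. If it is zero, the path is a function of its jumps, which are unchanged when a continuous function is added. Every hyperplane is then a drs by Lemma 1. Thus a nontrivial model (1) has a central space exactly when the Brownian component is nonzero.

## 6. Conclusion and discussion

Under a support condition, we have determined when a functional regression with finitely many indices has a central space. Either all such regressions on a given predictor have one, and it is stable under small losses of information, or no nontrivial regression has one. In the first case, the smallest finite-dimensional drs that existing methods aim at is a genuine central space. In the second case it may still be estimated, but it is not contained in every sufficient reduction.

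Two questions remain open. For responses with infinitely many indices, Theorems 3 and 4 do not form a characterization, and we have not decided the case of Laplace or Student scores. Also, the constant in (4) is obtained by contradiction. An explicit lower bound would be needed for results that are uniform over classes of links.

## Appendix. Proofs

We identify $\mathbb R^m$ with the sequences that vanish after coordinate $m$. If $S$ has finite codimension, then $\bigcup_m(S\cap\mathbb R^m)$ is dense in $S$. Indeed, $P_{S^\perp}$ maps the finitely supported sequences onto $S^\perp$, so the truncations of an element of $S$ can be moved into $S$ by finitely supported corrections that tend to zero. By martingale convergence, for such $S$ and square-integrable $F$,

$$E[F|\mathcal F_{S\cap\mathbb R^m}]\to E[F|\mathcal F_S]\quad\text{in mean square.}\tag{7}$$

**Proof of Proposition 1.** The adjoint $J^*a=\sum_j\sqrt{\lambda_j}a_j\phi_j$ is injective and compact. Its range, which is the range of $\Gamma^{1/2}$, is therefore a proper linear subspace of $L_2[0,1]$. Take $v$ outside this range and let $M=v^\perp$. If $a$ is orthogonal to $JM$, then $J^*a$ is a multiple of $v$, which forces $a=0$. So $JM$ is dense in $\ell_2$ and $\sigma(P_MX)=\sigma(X)$. Thus $M$ is sufficient for every response. Such $v$ are dense in $L_2[0,1]$, so these hyperplanes intersect in $\{0\}$. □

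Three lemmas precede the proof of Theorem 1. Since shifts need not preserve null sets, we need versions of random variables that are defined everywhere.

**Lemma 1.** *Let $V\subset\ell_2$ be finite-dimensional. There are a Borel linear subspace $\mathcal E_V\supset\ell_2$ of $\mathbb R^\infty$ with $\mu(\mathcal E_V)=1$, and a Borel map $\pi_V:\mathbb R^\infty\to V$, such that $\langle\pi_V(Z),v\rangle=Z(v)$ a.s. for each $v\in V$ and*

$$\pi_V(z+a)=\pi_V(z)+P_Va,\qquad z\in\mathcal E_V,\ a\in\ell_2.$$

*The sequence $Z-\pi_V(Z)$ generates $\mathcal F_{V^\perp}$. A random variable is $\mathcal F_{V^\perp}$-measurable if and only if it equals $G(Z)$ a.s. for a Borel function $G$ with $G(z+v)=G(z)$ for all $z\in\mathbb R^\infty$ and $v\in V$.*

**Proof.** The vectors $P_V(Z_1,\ldots,Z_n,0,\ldots)$ converge in mean square, hence a.s. along a subsequence. Let $\mathcal E_V$ be the set of $z$ for which the limit along this subsequence exists. Define $\pi_V$ as the limit on $\mathcal E_V$ and as zero elsewhere.

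The $j$th coordinate of $Z-\pi_V(Z)$ is $Z(P_{V^\perp}e_j)$, so this sequence generates $\mathcal F_{V^\perp}$. A variable $G_0(Z-\pi_V(Z))$ has the invariant version $G(z)=G_0(z-\pi_V(z))1_{\mathcal E_V}(z)$. Conversely, an invariant $G$ satisfies $G(Z)=G(Z-\pi_V(Z))$. □

We call such a $G$ an *invariant version*, and write $z(h)=\langle\pi_{\mathbb Rh}(z),h\rangle$. Both parts of Theorem 1 are reduced to the following property.

**(R)** For every $m$ and $\delta>0$ there are $m'>m$, a vector $\eta\in\mathbb R^{m'-m}$ and a Borel set $A\subset\mathbb R^{m'-m}$ such that

$$\|\eta\|\le\delta,\qquad P\{(Z_{m+1},\ldots,Z_{m'})\in A\}\ge1-\delta,\qquad A\cap(A+t\eta)=\emptyset\ \text{ for }1\le t\le2.$$

The last condition then also holds for $-2\le t\le-1$.

**Lemma 2.** *Property* (R) *implies $\kappa=0$ and all the conclusions of Theorem 1*(b). *Condition* (A) *is not needed.*

**Proof.** Let $b_1,\ldots,b_K$ be an orthonormal basis of $T\ne\{0\}$, and put $\varepsilon'=\varepsilon/(2\sqrt K)$. Choose $m_0$ and $b_i'\in\mathbb R^{m_0}$ with $\|b_i-b_i'\|\le\varepsilon'$. Let $(i_k,r_k)_{k\ge1}$ be a sequence in which every element of $\{1,\ldots,K\}\times\mathbb Z$ occurs infinitely often.

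Apply (R) repeatedly with $\delta_k=2^{-k}\min(1,2^{-r_k}\varepsilon')$. This gives consecutive blocks of coordinates $(m_{k-1},m_k]$, with vectors $\eta_k$ and sets $A_k$. Regard $\eta_k$ as a sequence supported on block $k$, and define

$$h_i=b_i'+\sum_{k:\,i_k=i}2^{r_k}\eta_k,\qquad V=\mathrm{span}(h_1,\ldots,h_K),\qquad S=V^\perp.$$

Then $\|P_Sb_i\|\le\|b_i-h_i\|\le2\varepsilon'$, so $\|P_SP_T\|\le\varepsilon$.

Let $Z'$ be a conditionally independent copy of $Z$ given $Z-\pi_V(Z)$. Then $Z'$ has law $\mu$, and a.s. $Z'-Z=\sum_i\tau_ih_i$ for some real $\tau_i$. By the Borel–Cantelli lemma, a.s. the $k$th blocks of $Z$ and $Z'$ both lie in $A_k$ for all large $k$. These blocks differ by $\tau_{i_k}2^{r_k}\eta_k$.

If some $\tau_i\ne0$, choose $r$ with $1\le2^r|\tau_i|\le2$. A large $k$ with $(i_k,r_k)=(i,r)$ then contradicts the choice of $A_k$. Hence $Z'=Z$ a.s. Every score thus has zero conditional variance given $\mathcal F_S$, which proves (5).

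For $\varepsilon<1$ we have $V\neq\{0\}$, and any unit vector in $V$ shows that $\kappa=0$. The subspace $S$ is a drs for every response. Taking $T=\mathbb Ra$ and $\varepsilon<1$ shows that each $a\ne0$ lies outside some drs. Finally, (7) and dominated convergence give $L(S\cap\mathbb R^m)\to0$, while $\|P_{S\cap\mathbb R^m}P_T\|\le\varepsilon$. Taking $\varepsilon=1/n$ and $m$ large gives the subspaces $S_n$. □

In the next lemma we split $z\in\mathbb R^\infty$ as $(x,\zeta)$, where $x$ contains the first $m$ coordinates.

**Lemma 3.** *Assume* (A). *Let $h_n$ be unit vectors, and let $D_n$ be Borel maps from $\mathbb R^\infty$ to a Euclidean space with $E\|D_n(Z)\|\to0$. Suppose that either the $D_n$ are uniformly bounded or* (A+) *holds. Suppose also that, for every $\delta>0$ and all large $m$, there are a compact $Q\subset\Delta^m$, a Borel set $B$ with $P(Z^{(m)}\in B)\ge1-\delta$, and constants $c,t_0>0$ such that*

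$$\int_Q\|D_n((x,\zeta)+th_n)-D_n(x,\zeta)\|\,dx\ge ct\tag{8}$$

*for all $n$, all $\zeta\in B$ and $0<t\le t_0$. Then* (R) *holds.*

**Proof.** Fix $\delta$ and a large $m$. Choose $0<\varepsilon\le\min(\delta,t_0/2)$ so that the closed $2\varepsilon$-neighborhood $Q'$ of $Q$ lies in $\Delta^m$. Put

$$d_n(\zeta)=\int_{Q'}\|D_n(x,\zeta)\|\,dx.$$

We claim that $d_n(Z^{(m)})\to0$ in probability. By (A), the product of Lebesgue measure on $Q'$ and the law of $Z^{(m)}$ is absolutely continuous with respect to $\mu$. This proves the claim when the $D_n$ are uniformly bounded. Under (A+), $d_n(Z^{(m)})$ is at most $E[\|D_n(Z)\|\mid Z^{(m)}]$ divided by the essential infimum of the conditional density on $Q'$. That infimum is a.s. positive and does not depend on $n$, so the claim holds again.

Fix $n$ so large that $A^\circ=\{\zeta\in B:d_n(\zeta)<c\varepsilon/2\}$ has probability greater than $1-2\delta$, and write $h_n=(u,w)$ with $u\in\mathbb R^m$. If $\zeta$ and $\zeta+tw$ both belonged to $A^\circ$ for some $t\in[\varepsilon,2\varepsilon]$, then (8) would give

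$$c\varepsilon\le d_n(\zeta+tw)+d_n(\zeta)<c\varepsilon.$$

So this never happens.

By inner regularity, choose $A'\subset A^\circ$ that is compact in the product topology and has probability greater than $1-2\delta$. The sets

$$\{(\zeta,\zeta',t)\in A'\times A'\times[\varepsilon,2\varepsilon]:\ \zeta_j'=\zeta_j+tw_j\text{ for }m<j\le m'\}$$

are compact, decrease in $m'$, and have empty intersection. One of them is therefore empty. For this $m'$, let $A$ and $\eta$ be the projections of $A'$ and $\varepsilon w$ on the block $(m,m']$. They satisfy (R) with $2\delta$ in place of $\delta$. For smaller $m$, add unrestricted coordinates to $A$ and zeros to $\eta$. □

**Proof of Theorem 1.** We start with (b). Choose unit vectors $h_n$ along which the quantity in (2) tends to zero. Let $G_n$ be an invariant version of $E[Z(h_n)|\mathcal F_{h_n^\perp}]$, and define the bounded complex-valued functions

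$$D_n(z)=\exp\{\mathrm i(z(h_n)-G_n(z))\}-1.$$

Then $E|D_n(Z)|\to0$. The set $B=\{\zeta:(0,\zeta)\in\bigcap_n\mathcal E_{\mathbb Rh_n}\}$ has probability one. For $\zeta\in B$, the integrand in (8) equals $|e^{\mathrm it}-1|$, which is at least $t/2$ for $0<t\le1$. So (8) holds for any compact cube $Q\subset\Delta^m$, and Lemmas 3 and 2 prove (b).

For (a), let $T$ be a drs of smallest dimension $K$. We may assume $K\ge1$. It is enough to prove (3) and (4), because (3) applied to a constant sequence shows that every drs contains $T$. Put $W=\pi_T(Z)$, and write $E[f_i(Y)|X]=\varphi_i(W)$ with $\varphi_i$ bounded and Borel on $T$.

*Step 1: the law of $W$.* For all large $m$, $P_T$ maps $\mathbb R^m$ onto $T$. For these $m$ the sets $C_m=P_T\Delta^m$ are open and convex. They increase with $m$, since $EZ_j=0$ implies $0\in\Delta_j$. Let $C$ be their union. We have

$$W=P_T(Z_1,\ldots,Z_m)+\pi_T(0,Z^{(m)}),\qquad E\|\pi_T(0,Z^{(m)})\|^2=\sum_{j>m}\|P_Te_j\|^2\to0.\tag{9}$$

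By (A) and (9), $W$ has a Lebesgue density on $T$ and lies in the closure of $C$. The boundary of a convex set is Lebesgue null, so $W\in C$ a.s.

*Step 2: the link varies in every direction.* Suppose a nonzero $v\in T$ satisfies $\int\varphi_i\,\partial_v\chi=0$ for all $i$ and all $\chi\in C_c^\infty(C)$. Then each $\varphi_i$ has zero distributional derivative along $v$ on $C$. Since $C$ is convex, $\varphi_i$ agrees a.e. on $C$ with a function of the projection onto $T\cap v^\perp$. By Step 1, $T\cap v^\perp$ is then a drs, contrary to the minimality of $K$.

We can therefore choose pairs $(i_l,\chi_l)$, $l=1,\ldots,K$, for which the linear map $v\mapsto(\int\varphi_{i_l}\partial_v\chi_l)_{l\le K}$ is injective on $T$. Let $\varphi=(\varphi_{i_1},\ldots,\varphi_{i_K})$, and let $\Lambda\subset C$ be the union of the supports of the $\chi_l$. A change of variables and a Taylor expansion of $\chi_l$ give

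$$\int\{\varphi_{i_l}(s+v)-\varphi_{i_l}(s)\}\chi_l(s)\,ds=-\int\varphi_{i_l}\partial_v\chi_l+O(\|v\|^2).$$

Hence there are $c',t_0>0$ such that

$$\int_\Lambda\|\varphi(s+v)-\varphi(s)\|\,ds\ge c'\|v\|,\qquad v\in T,\ \|v\|\le t_0.\tag{10}$$

*Step 3: transfer to the scores.* Choose $r>0$ so that the closed $r$-neighborhood $\Lambda^r$ of $\Lambda$ lies in $C$. By compactness, for all large $m$ there is a compact box $Q\subset\Delta^m$ with $\Lambda^r\subset P_T(\mathrm{int}\,Q)$.

The image under $P_T$ of Lebesgue measure on $\mathrm{int}\,Q$ has a density proportional to the volume of the corresponding section. This density is lower semicontinuous and positive on $\Lambda^r$, so it is at least some $c''>0$ there. Let

$$B=\{\zeta:(0,\zeta)\in\mathcal E_T,\ \|\pi_T(0,\zeta)\|\le r\}.$$

By (9), $P(Z^{(m)}\in B)\to1$. For $\zeta\in B$ we have $\Lambda\subset\Lambda^r+\pi_T(0,\zeta)$, so (10) yields

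$$\int_Q\|\varphi(\pi_T(x,\zeta)+v)-\varphi(\pi_T(x,\zeta))\|\,dx\ge c'c''\|v\|,\qquad v\in T,\ \|v\|\le t_0.\tag{11}$$

*Step 4: conclusion.* Suppose that (3) fails, or that (A+) holds and (4) fails. Then there are subspaces $S_n$ with

$$\theta_n=\|(I-P_{S_n})P_T\|>0,\qquad L(S_n)/\theta_n^2\to0,$$

and in the first case we can arrange that $\inf_n\theta_n>0$. The adjoint $P_T(I-P_{S_n})$ has finite rank, so there is a unit vector $h_n\perp S_n$ with $\|P_Th_n\|=\theta_n$.

Let $G_n$ be invariant versions of $E[\varphi(W)|\mathcal F_{h_n^\perp}]$, truncated so as to be uniformly bounded, and set

$$D_n(z)=\{\varphi(\pi_T(z))-G_n(z)\}/\theta_n.$$

Since $S_n\subset h_n^\perp$, we have $E\|D_n(Z)\|^2\le KL(S_n)/\theta_n^2\to0$. In the first case the $D_n$ are uniformly bounded. The invariance of $G_n$, together with (11) for $v=tP_Th_n$, gives (8) with $c=c'c''$. Lemmas 3 and 2 now imply $\kappa=0$, a contradiction. □

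**Proof of Theorem 2.** Write $\mathcal I=\mathcal I(\nu)$. To prove $\kappa\ge1/\mathcal I$, assume $\mathcal I<\infty$ and let $\rho=-p'/p$. The variables $\rho(Z_j)$ are independent and centered, with variance $\mathcal I$. For a unit vector $h$, consider

$$F=Z(h)-G_0(Z(a_1),\ldots,Z(a_d)),\qquad a_l\perp h,\quad G_0\in C_c^\infty(\mathbb R^d).$$

Integration by parts in $Z_j$ gives $E[F\rho(Z_j)]=h_j-\sum_la_{lj}E[\partial_lG_0]$. Multiplying by $h_j$ and summing, we get $E[F\sum_jh_j\rho(Z_j)]=1$. So $EF^2\ge1/\mathcal I$ by the Cauchy–Schwarz inequality. The variables $G_0(Z(a_1),\ldots,Z(a_d))$ are dense in $L^2(\mathcal F_{h^\perp})$, and thus $\kappa\ge1/\mathcal I$.

For the other direction we use Huber's formula [10, Theorem 4.2], valid for finite or infinite $\mathcal I$:

$$\mathcal I=\sup\big\{(E\psi'(Z_1))^2/E\psi(Z_1)^2:\ \psi\in C_c^1(\mathbb R),\ E\psi(Z_1)^2>0\big\}.$$

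Given $\gamma>1/\mathcal I$, choose $\psi\in C_c^1(\mathbb R)$ with $E\psi'(Z_1)=1$ and $E\psi(Z_1)^2<\gamma$. For $x\in\mathbb R^n$, let

$$u_n(x)=n^{-1/2}\sum_{j\le n}\{\psi(x_j)-E\psi(Z_1)\}.$$

Take $h_n=n^{-1/2}(e_1+\cdots+e_n)$, so that $Z(h_n)=\sqrt n\,\bar Z$ with $\bar Z$ the mean of the first $n$ scores. The variable $G_n=u_n(Z_1-\bar Z,\ldots,Z_n-\bar Z)$ is $\mathcal F_{h_n^\perp}$-measurable, and

$$Z(h_n)+G_n=u_n(Z_1,\ldots,Z_n)+Z(h_n)(1-M_n),\qquad M_n=\frac1n\sum_{j\le n}\int_0^1\psi'(Z_j-s\bar Z)\,ds.$$

The $M_n$ are bounded and tend to $1$ in probability. The variables $Z(h_n)^2$ are uniformly integrable, by the central limit theorem and $EZ(h_n)^2=1$. The last term therefore tends to zero in mean square, and $\kappa\le\gamma$. Hence $\kappa=1/\mathcal I$.

Now let $\mathcal I=\infty$. Given $\delta>0$, take $\gamma=\delta^3/32$, $\eta=\delta h_n$ and

$$A=\Big\{x\in\mathbb R^n:\ |u_n(x)|<\delta/4,\ \ n^{-1}\sum_{j\le n}\psi'(x_j)\ge3/4\Big\}.$$

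For large $n$, Chebyshev's inequality and the law of large numbers show that any block of $n$ scores lies in $A$ with probability at least $1-\delta$. For large $n$, uniform continuity of $\psi'$ also gives $u_n(x+t\eta)-u_n(x)\ge\delta/2$ for all $x\in A$ and $1\le t\le2$. Then $x+t\eta\notin A$. So (R) holds and Lemma 2 applies.

The last assertion follows from Theorem 1, since the assumption on $\nu$ implies (A). □

**Proof of Proposition 2.** Adding $J^*h$ to $X$ adds $h$ to $Z$, so $\mu$ is equivalent to all its $\ell_2$ translates. It is then equivalent to its convolution with the standard normal law on $\mathbb R^m$. That convolution is equivalent to the product of Lebesgue measure on $\mathbb R^m$ and the law of $Z^{(m)}$. This gives (A) with $\Delta_j=\mathbb R$.

If $\kappa=0$, then (5) provides a unit vector $h$ with $\mathcal F_{h^\perp}=\sigma(X)$. Let $G$ be a version of $Z(h)$ that is invariant along $h$. The set $\{z\in\mathcal E_{\mathbb Rh}:z(h)=G(z)\}$ has measure one and is disjoint from its translate by $h$. This contradicts the equivalence of translates. □

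**Proof of Theorem 3.** We use two classical facts. Marginals of log-concave densities are log-concave [17]. If a density $e^{-U}$ on a Euclidean space has $\nabla^2U\succeq c_1I$, then $\mathrm{Var}(g)\le c_1^{-1}E\|\nabla g\|^2$ for every $C^1$ function $g$ with bounded gradient [2].

By the second fact, the series $Z(a)$ converges in mean square under $\mu_0$, with second moment at most $\|a\|^2/c_1$. Equivalent measures have the same limits in probability and the same null sets, so (6) is the same statement under $\mu$ and $\mu_0$. We prove it with all expectations taken under $\mu_0$.

Let $S=\bigcap_\alpha S_\alpha$ and $V=S^\perp$, so that $V$ is the closed span of the $S_\alpha^\perp$. Choose increasing finite-dimensional subspaces $V_n$ whose union is dense in $V$, and put $\mathcal G=\bigcap_n\mathcal F_{V_n^\perp}$. We show that $\bigcap_\alpha\mathcal F_{S_\alpha}\subset\mathcal G\subset\mathcal F_S$. The remaining inclusion in (6) is trivial. Let $\mathcal C$ be the class of bounded $C^1$ functions of finitely many coordinates with bounded gradient. It is dense in $L^2(\mu_0)$.

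*Step 1: shifts.* For $x,h\in\mathbb R^m$ we have $U_m(x)+U_m(x-2h)-2U_m(x-h)\le c_2\|h\|^2$, and hence

$$\int e^{U_m(x)-2U_m(x-h)}dx\le e^{c_2\|h\|^2}.$$

For $h\in\ell_2$, the finite-dimensional likelihood ratios of $Z+h$ against $Z$ thus form a martingale bounded in $L^2$. So the law of $Z+h$ is absolutely continuous with respect to $\mu_0$, and

$$E|F(Z+h)|\le e^{c_2\|h\|^2/2}\{EF(Z)^2\}^{1/2}.$$

Approximation by elements of $\mathcal C$ shows that $h\mapsto F(Z+h)$ is continuous in $L^1$ for every bounded Borel $F$. Therefore the set $\{h:F(Z+h)=F(Z)\text{ a.s.}\}$ is a closed additive group.

Suppose $F(Z)$ is measurable with respect to every $\mathcal F_{S_\alpha}$. By Lemma 1 and absolute continuity, this group contains every $S_\alpha^\perp$, and so it contains $V$. By Fubini's theorem, for $\mu_0$-almost every $z$ we have $F(z+v)=F(z)$ for Lebesgue-almost every $v\in V_n$. With $\gamma_n$ the standard normal law on $V_n$, it follows that

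$$F(Z)=\int F(Z-\pi_{V_n}(Z)+v)\,\gamma_n(dv)\quad\text{a.s.}$$

So $F(Z)$ is $\mathcal G$-measurable.

*Step 2: a gradient bound free of dimension.* Let $g\in\mathcal C$ depend on the first $m$ coordinates, let $T\subset\mathbb R^m$, and put $g_T=E[g|\mathcal F_T]$. The Hessian bounds justify differentiation under the integrals defining $g_T$. The gradient of $g_T$ lies in $T$, and for a unit vector $s\in T$,

$$\partial_sg_T=E[\partial_sg|\mathcal F_T]-\mathrm{Cov}(g,\partial_sU_m|\mathcal F_T).$$

The second derivative along $s$ of the negative log marginal density on $T$ is

$$E[\partial_s^2U_m|\mathcal F_T]-\mathrm{Var}(\partial_sU_m|\mathcal F_T).$$

It is nonnegative by log-concavity, so this conditional variance is at most $c_2$. Thus $g_T\in\mathcal C$ and

$$\|\nabla g_T\|\le M_g:=\sup\|\nabla g\|+\sqrt{c_2}\,\sup|g|.\tag{12}$$

*Step 3: a conditional Poincaré inequality.* We claim that

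$$E\,\mathrm{Var}(g|\mathcal F_S)\le c_1^{-1}E\|P_V\nabla g\|^2,\qquad g\in\mathcal C.\tag{13}$$

Let $b_1,\ldots,b_d\in S$ be orthonormal, and approximate them by finitely supported orthonormal vectors $b_1',\ldots,b_d'$ with span $T'$. By (12), $g_{T'}=\Phi(Z(b_1'),\ldots,Z(b_d'))$ for an $M_g$-Lipschitz function $\Phi$. Predict $g$ by $\Phi(Z(b_1),\ldots,Z(b_d))$, and apply the second classical fact to the finite-dimensional conditional laws given $\mathcal F_{T'}$. This gives

$$\{c_1E\,\mathrm{Var}(g|\mathcal F_S)\}^{1/2}\le\{E\|(I-P_{T'})\nabla g\|^2\}^{1/2}+M_g\Big(\sum_l\|b_l-b_l'\|^2\Big)^{1/2}.$$

Let $b_l'\to b_l$, and then let the $b_l$ exhaust a basis of $S$. Dominated convergence gives (13).

*Step 4: passage to the limit.* Fix $g\in\mathcal C$. By (7) and reverse martingale convergence, there are $m_n$ such that

$$g_n=g_{V_n^\perp\cap\mathbb R^{m_n}}\to E[g|\mathcal G]\quad\text{in mean square.}$$

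The vectors $P_V\nabla g_n$ are bounded by $M_g$ and are orthogonal to $V_n$. Hence they tend to zero weakly in $L^2(\mu_0;V)$. By Mazur's lemma there are finite convex combinations $\widetilde g_n$ of $\{g_k:k\ge n\}$ with $E\|P_V\nabla\widetilde g_n\|^2\to0$. They belong to $\mathcal C$ and still converge to $E[g|\mathcal G]$. By (13), $E[g|\mathcal G]$ is $\mathcal F_S$-measurable. Since $\mathcal C$ is dense, $\mathcal G\subset\mathcal F_S$, and (6) is proved.

Finally, return to the original law and apply (6) to the family of all drs's of $Y$. Each $E[f_i(Y)|X]$ is measurable with respect to the left side of (6). So the intersection of all drs's is a drs. □

The last proof rests on the following recursion.

**Lemma 4.** *Let $\nu$ have a density, mean zero and variance one, and fix $\theta,s>0$. Let $(Z_w,\Omega_w)$, $w=1,\ldots,k$, be i.i.d. pairs, where $Z_w\sim\nu$ and $\Omega_w$ is a random vector. Let $Z_0,Z_1',\ldots,Z_k'$ be i.i.d. with law $\nu$ and independent of these pairs. Put*

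$$O=Z_0+\sqrt{\theta/k}\sum_{w=1}^kZ_w+\frac{s}{\sqrt k}\sum_{i=1}^kZ_i',$$

$$q=E\,\mathrm{Var}(Z_1|\Omega_1),\qquad q'=E\,\mathrm{Var}(Z_0|O,\Omega_1,\ldots,\Omega_k).$$

*Then $q'-\mathrm{mmse}(s^2+\theta q)\to0$ as $k\to\infty$, uniformly over the joint law of $(Z_1,\Omega_1)$.*

**Proof.** With the law of $Z_0$ fixed, $E\,\mathrm{Var}(Z_0|\Xi)$ is uniformly continuous in the law of $(Z_0,\Xi)$ for the total variation distance. Indeed, truncating $Z_0$ at $\pm M$ changes the square root of this error by at most $\{EZ_0^21(|Z_0|>M)\}^{1/2}$. For the truncated variable, a change of $\delta$ in total variation changes the error by at most $4M^2\delta$. In particular, $\mathrm{mmse}$ is continuous.

It suffices to treat an arbitrary sequence of joint laws, indexed by $k\to\infty$, along which $q$ has a limit $q_\infty$. Let $\varepsilon_w=Z_w-E[Z_w|\Omega_w]$ and $\Omega=(\Omega_1,\ldots,\Omega_k)$. Observing $(O,\Omega)$ is equivalent to observing $(Z_0+N_k,\Omega)$, where

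$$N_k=\sqrt{\theta/k}\sum_w\varepsilon_w+\frac s{\sqrt k}\sum_iZ_i'.$$

Since $\varepsilon_w^2\le2Z_w^2+2E[Z_w^2|\Omega_w]$, the variables $\varepsilon_w^2$ and their conditional expectations are uniformly integrable over all joint laws. Hence $k^{-1}\sum_wE[\varepsilon_w^2|\Omega_w]\to q_\infty$ in probability, and the conditional Lindeberg sums tend to zero in mean. So the conditional law given $\Omega$ of the first term of $N_k$ converges weakly, in probability, to $N(0,\theta q_\infty)$.

The second term is independent of the pairs. It converges in total variation to $N(0,s^2)$, because the central limit theorem holds in total variation for i.i.d. variables with a density and finite variance [18]. Convolution with $N(0,s^2)$ turns weak convergence into convergence in total variation. Thus the law of $(Z_0,N_k,\Omega)$ is within $o(1)$ in total variation of the law obtained by replacing $N_k$ with an independent $N(0,s^2+\theta q_\infty)$ variable. The first paragraph completes the proof. □

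**Proof of Theorem 4.** Choose $\tau_1<\tau_2$ and $\theta>0$ with

$$\mathrm{mmse}(\tau_1)/\tau_1<1/\theta<\mathrm{mmse}(\tau_2)/\tau_2.$$

For small $s>0$, the numbers $q_-=(\tau_1-s^2)/\theta$ and $q_+=\tau_2/\theta$ satisfy

$$\mathrm{mmse}(\tau_1)<q_-<q_+<\mathrm{mmse}(\tau_2)\le1.$$

Since $\mathrm{mmse}$ is nondecreasing, Lemma 4 lets us fix $k$ so large that, in its notation,

$$q\le q_-\ \Rightarrow\ q'\le q_-,\qquad\quad q\ge q_+\ \Rightarrow\ q'\ge q_+.\tag{14}$$

Consider the infinite tree with root $o$ in which every vertex has $k$ children, and let $|v|$ be the depth of $v$. Relabel the scores as $Z_v,Z_{v,1},\ldots,Z_{v,k}$, with $v$ ranging over the tree, and relabel the unit vectors in the same way. Put $u_v=k^{-1/2}\sum_ie_{v,i}$ and

$$a_v=e_v+\sqrt{\theta/k}\sum_{w\text{ child of }v}e_w+su_v.$$

Let $S$ be the closed span of the $a_v$. Let $M_n$ be the closed span of $\{e_v:|v|\ge n\}$, and let $S_n$ be the closure of $S+M_n$.

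We first check that $\bigcap_nS_n=S$. Let $H$ be the closed span of the $u_v$, which is orthogonal to $M_0$. The rule $Au_v=s^{-1}a_v-u_v$ defines an operator $A:H\to M_0$ of norm at most $(1+\sqrt\theta)/s$, and $S=\{u+Au:u\in H\}$. The subspace $S_n$ is contained in the closed subspace

$$\{u+b:\ u\in H,\ b\in M_0,\ b-Au\in M_n\}.$$

Since $\bigcap_nM_n=\{0\}$, the assertion follows.

Now define

$$q_n^+=E\,\mathrm{Var}\big(Z_o\mid Z(a_v),|v|<n\big),\qquad q_n^-=E\,\mathrm{Var}\big(Z_o\mid Z(a_v),|v|<n;\ Z_v,|v|=n\big).$$

Then $q_0^+=1$ and $q_0^-=0$. The subtrees at the children of the root are independent copies of the whole tree. So each pair $(q_n^\pm,q_{n+1}^\pm)$ is a pair $(q,q')$ as in Lemma 4. By (14) and induction, $q_n^+\ge q_+$ and $q_n^-\le q_-$ for all $n$.

The variables conditioned on in $q_n^-$ are $\mathcal F_{S_n}$-measurable. Forward and reverse martingale convergence therefore give

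$$E\,\mathrm{Var}\Big(Z_o\,\Big|\,\bigcap_n\mathcal F_{S_n}\Big)\le q_-<q_+\le E\,\mathrm{Var}(Z_o|\mathcal F_S).$$

Hence some event belongs to $\bigcap_n\mathcal F_{S_n}$ but not to $\mathcal F_S$. Let $Y$ be its indicator. Every $S_n$ is a drs for $Y$, while $S$ is not. A central space would be contained in $S$ and would make $S$ a drs, so none exists.

It remains to treat $\nu_\alpha$. Let $\mathrm{mmse}_1$ be the error function of the symmetric law on $\{-1,1\}$. Predicting by the sign of the observation gives $\mathrm{mmse}_1(\tau)\le4P(G>\tau^{-1/2})=o(\tau)$ as $\tau\to0$. So $\mathrm{mmse}_1(\tau_1)/\tau_1<\mathrm{mmse}_1(1)$ for some $\tau_1<1$. With $b=1-\alpha^2$, conditioning on the mixture label shows that the error function of $\nu_\alpha$ is

$$\mathrm{mmse}_\alpha(\tau)=\frac{b\tau}{b+\tau}+\frac{\alpha^2\tau^2}{(b+\tau)^2}\,\mathrm{mmse}_1\Big(\frac{b+\tau}{\alpha^2}\Big).$$

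This tends to $\mathrm{mmse}_1(\tau)$ as $\alpha\to1$, so the strict inequality persists for $\alpha$ close to $1$. □

## References

[1] M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Transactions on Information Theory 57 (2011) 764–785.

[2] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, Journal of Functional Analysis 22 (1976) 366–389.

[3] R. Chen, S. Tian, D. Huang, Q. Lin, J.S. Liu, On the optimality of functional sliced inverse regression, Statistica Sinica, doi:10.5705/ss.202023.0396; arXiv:2307.02777.

[4] R.D. Cook, Graphics for regressions with a binary response, Journal of the American Statistical Association 91 (1996) 983–992.

[5] R.D. Cook, Regression Graphics, Wiley, New York, 1998.

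[6] L. Ferré, A. Yao, Functional sliced inverse regression analysis, Statistics 37 (2003) 475–488.

[7] K. Fukumizu, F.R. Bach, M.I. Jordan, Kernel dimension reduction in regression, Annals of Statistics 37 (2009) 1871–1905.

[8] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Annals of Statistics 35 (2007) 70–91.

[9] T. Hsing, H. Ren, An RKHS formulation of the inverse regression dimension-reduction problem, Annals of Statistics 37 (2009) 726–755.

[10] P.J. Huber, E.M. Ronchetti, Robust Statistics, second ed., Wiley, Hoboken, 2009.

[11] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, Cambridge, 1997.

[12] K.-Y. Lee, B. Li, F. Chiaromonte, A general theory for nonlinear sufficient dimension reduction: formulation and estimation, Annals of Statistics 41 (2013) 221–249.

[13] B. Li, J. Song, Nonlinear sufficient dimension reduction for functional data, Annals of Statistics 45 (2017) 1059–1095.

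[14] B. Li, J. Song, Dimension reduction for functional data based on weak conditional moments, Annals of Statistics 50 (2022) 107–128.

[15] H. Lian, G. Li, Series expansion for functional sufficient dimension reduction, Journal of Multivariate Analysis 124 (2014) 150–165.

[16] S.C. Port, C.J. Stone, Fisher information and the Pitman estimator of a location parameter, Annals of Statistics 2 (1974) 225–247.

[17] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[18] Yu.V. Prokhorov, A local theorem for densities, Doklady Akademii Nauk SSSR 83 (1952) 797–800.

[19] P. Rebeschini, R. van Handel, Phase transitions in nonlinear filtering, Electronic Journal of Probability 20 (2015), no. 7; arXiv:1401.6450.

[20] L.A. Shepp, Distinguishing a sequence of random variables from a translate of itself, Annals of Mathematical Statistics 36 (1965) 1107–1112.

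[21] X. Yang, J. Xu, Functional sufficient dimension reduction through distance covariance, arXiv:2202.13579.

[22] X. Yin, B. Li, R.D. Cook, Successive direction extraction for estimating the central subspace in a multiple-index regression, Journal of Multivariate Analysis 99 (2008) 1733–1757.
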